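# An Exactly $k$-WL-Expressive GNN without the $k!$ Orderings

Claude

*Autonomous unpublished manuscript*

## Abstract

Higher-order graph neural networks (GNNs) reach the power of the $k$-dimensional Weisfeiler-Leman test ($k$-WL) by keeping a feature for each of the $k!$ orderings of each set of $k$ nodes. Zhao, Härtel, Shah and Akoglu proposed discarding these orderings and asked whether expressiveness survives. We show that the factorial can be avoided without any loss, provided that each set is marked with a constant number of oriented subsets and two further nodes. Let $N=\sum_{i\le k}\binom ni$. For every $k\ge2$ we construct a super-graph of size $2^{O(k)}nN$ on which ordinary color refinement, run until it stabilizes, distinguishes exactly the same $n$-node graphs as $k$-WL. This size is $N^{1+o(1)}$ when $k$ and $n/k$ both grow. The test performs no group computations and needs no base network for subgraphs, although its analysis relies on the classification of finite simple groups. We also show that $k$-WL equivalence can be decided in time $N^{1+o(1)}$ as $k\to\infty$, uniformly in $n\ge k$. The savings are asymptotic: the constants are large, and nothing is gained for fixed $k$.

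## 1 Introduction

Message passing neural networks (MPNNs) distinguish no more graphs than color refinement does [2, 3]. The standard way to go further is to pass messages between $k$-tuples of nodes, which gives the power of $k$-WL [4]. There are $n^k$ tuples, but only $N=\sum_{i\le k}\binom ni$ sets of at most $k$ nodes. The gap widens as $k$ grows. For $k=n^\alpha$ with $0<\alpha<1$ we have $n^k=N^{1/(1-\alpha)+o(1)}$. For $k$ linear in $n$, the comparison is between $2^{\Theta(n\log n)}$ and $2^{\Theta(n)}$.

Zhao et al. [1] built their set-based hierarchy around this gap. They showed that their multiset and set tests are bounded above by $k$-WL, and conjectured that nothing is lost. Behind these conjectures lies a more basic question: *can message passing have the full power of $k$-WL at roughly the cost of sets?*

The difficulty is that a set may have many orderings that look alike locally and behave differently globally. When two messages arrive at such a set, their orderings must be matched up. It is not clear how to do this without listing the orderings.

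**Present Work.** We answer the question positively with a test called $k$-OrientWL. **First**, we replace the orderings of a set by lists of $r$ oriented subsets, where $r$ does not depend on $k$. Writing down one ordering would take about $\log_2k$ subsets, so for large $k$ these lists cannot encode orderings. **Second**, we attach two probe nodes to each set of size below $k$. They let the test compare two extensions of the set without seeing how the two new nodes relate to each other. The resulting test is exactly as expressive as $k$-WL, on all graphs (Sec. 3.2), and it yields a GNN with sum aggregation (Sec. 4.1). **Third**, we show that if group computations are allowed, then $k$-WL can be evaluated with one record per set, in time almost linear in $N$ for large $k$ (Sec. 4.2).

Our test differs from the multiset and set tests of [1], and we make no claim about the conjectures as stated there.

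## 2 Related Work

**Higher-order GNNs on sets.** Morris et al. [3] pass messages between $k$-sets. Zhao et al. [1] use all sets of size at most $k$, initialize them with a base GNN, and prove that their multiset test separates some graphs that $(k-1)$-WL does not. SpeqNets [5] keep tuples but restrict their connectivity. Oriented sets appear as simplices in simplicial networks [6]. None of these works shows that a set-based model simulates $k$-WL.

**The cost of $k$-WL.** The standard implementation handles every tuple [10]. A recent preprint proves that deciding $k$-WL equivalence takes time $n^{\Omega(k)}$ for each large fixed $k$ [11]. Our results concern the factor $k!$, which is a constant in that setting.

**Simply exponential isomorphism tests.** Corneil and Goldberg [12] canonize graphs combinatorially in time $2^{O(n)}$, and Laubner [13] made their method choiceless. Luks [14] used group theory to obtain this bound for hypergraph isomorphism and coset intersection. Schweitzer and Wiebking [15] extended it to the canonization of sets of labeling cosets, and Wiebking [16] gave a quasipolynomial algorithm. Theorem 2 uses the last two results as black boxes. The inductions in Lemmas 6 and 8 are modeled on the recursions in [14, 15]. Here they must be carried out by color refinement, which cannot store a coset.

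**Breaking symmetry with few colors.** We use the bound of Devillers, Harper and Morgan [17] on distinguishing numbers, which extends work of Cameron–Neumann–Saxl, Seress and Dolfi. Coloring a permutation domain one block at a time is a standard method; see [18]. The staircase coloring in Lemma 3 also appears in [17].

## 3 A set-based isomorphism test equivalent to $k$-WL: $k$-OrientWL

We recall $k$-WL (Sec. 3.1), define the new test (Sec. 3.2), and bound its size (Sec. 3.3). The proofs are in Appendix A.

**Notation:** Graphs are finite, simple, undirected and node-colored. We write $V,V'$ for the node sets of $G,G'$, and $S+y$, $S-v$ for adding and removing one element. An *oriented set* is a finite set with a linear order given up to even permutations. A set of size at least two thus has two orientations, and a smaller set has one. Bijections act on oriented sets in the natural way. A subscript on a group denotes a stabilizer. Throughout, $k\ge2$.

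### 3.1 Preliminaries: $k$-WL and Partial Isomorphisms

We use the convention of [1]. A $k$-tuple is first colored by its atomic type. In each round it receives, separately for each position, the multiset of colors of the tuples obtained by changing that position.

Let $\mathcal W$ be the largest family of partial isomorphisms $p:S\to S'$ from $G$ to $G'$, with $|S|\le k$, such that every $p\in\mathcal W$ satisfies:

- **(down)** the restriction of $p$ to $S-v$ is in $\mathcal W$, for each $v\in S$;
- **(up)** if $|S|<k$, there is a bijection $y\mapsto y'$ from $V\setminus S$ to $V'\setminus S'$ such that $p\cup\{y\mapsto y'\}\in\mathcal W$ for all $y$.

These are Duplicator's winning positions in the bijective $k$-pebble game. By [7, 8, 9], $k$-WL fails to distinguish $G$ and $G'$ exactly when $\mathcal W$ contains the empty map. Two $k$-tuples have the same stable color exactly when the entrywise map between them belongs to $\mathcal W$.

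### 3.2 From $k$-WL to $k$-OrientWL: Replacing Ordering by Orientation

Fix $r=220$. A *marking* of $S$ is a list $\sigma=(A_1,\dots,A_r)$ of oriented subsets of $S$. A *supernode* $(S,\sigma;y,z)$ consists of a set $S\subseteq V$ with $|S|\le k$, a marking of $S$, and two *probes*. Each probe is either a node outside $S$ or absent, written $\bot$. The probes may coincide. If $|S|=k$, both are absent.

The super-graph has the following types of directed edges out of $(S,\sigma;y,z)$.

| Type | Condition | Target |
|---|---|---|
| $\mathrm{erase}_i$ | none | $(S,\sigma[\emptyset/i];y,z)$ |
| $\mathrm{drop}$ | $y\ne\bot$ | $(S,\sigma;\bot,z)$ |
| $\mathrm{swap}$ | none | $(S,\sigma;z,y)$ |
| $\mathrm{absorb}_i$ | $y\ne\bot$, $z=\bot$, $A_i=\emptyset$ | $(S+y,\sigma[\{y\}/i];\bot,\bot)$ |

The initial color $\mathbf{owl}^{(0)}$ of a supernode records which probes are present, and the isomorphism type of $(S,\sigma)$ as a bare set with oriented subsets. If $|S|\le2$, it also records the isomorphism type of $(G[S],\sigma)$. This is the only place where the edges and colors of $G$ enter. The update is ordinary color refinement:

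$$
\mathbf{owl}^{(t+1)}(x)=\mathrm{HASH}\Big(\mathbf{owl}^{(t)}(x),\ \big(\{\!\{\mathbf{owl}^{(t)}(\tilde x)\mid \tilde x\in\mathcal N_e(x)\}\!\}\big)_e\Big). \tag{1}
$$

Here $e$ ranges over the edge types and their two directions, and $\mathcal N_e(x)$ is the corresponding neighborhood. Two graphs are distinguished if their multisets of colors differ in some round.

**Theorem 1.** *For every $k\ge2$ and all graphs $G,G'$:*

1. *$k$-OrientWL distinguishes $G$ and $G'$ if and only if $k$-WL does.*
2. *Two $k$-sets, with empty markings, have the same stable color if and only if they can be ordered into tuples with the same stable $k$-WL color.*

The theorem compares stable colorings. The two tests may need different numbers of rounds.

The main obstacle in the proof is that simulating one step seems to require more subsets than the previous step did. Lemma 5 removes it. It says that once the colors determine the orbits of a permutation group on lists of 20 oriented subsets, they also determine its orbits on lists of 21. The extra subset can therefore be recovered at every step. Orientations enter because alternating and symmetric groups of degree above $2^r$ have the same orbits on lists of $r$ plain subsets.

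### 3.3 Complexity Analysis

A set of size at most $k$ has at most $2^{r(k+1)}$ markings. There are at most $(k+1)N$ choices for $S$ together with its first probe, and at most $n+1$ choices for the second probe. The number of supernodes is therefore at most

$$
2^{r(k+1)}(k+1)(n+1)N=2^{O(k)}nN,
$$

and each has at most $2r+2$ outgoing edges.

For $n\ge k$ we have $\log_2N\ge\max\{k,\ k\log_2(n/k)\}$, and hence

$$
\log_2 n\le\frac{1+\log_2k}{k}\,\log_2N. \tag{2}
$$

So the super-graph has size $N^{1+o(1)}$ when $k\to\infty$ and $n/k\to\infty$, and size $2^{O(n)}$ for every $k\le n$. The bound improves on $n^k$ only when $k!$ exceeds $2^{O(k)}n$. We have not tried to minimize $r$.

## 4 A set-based GNN and a faster algorithm for $k$-WL

### 4.1 From $k$-OrientWL to $k$-OrientGNN

Embed the initial colors as vectors $h^{(0)}(x)$ and replace (1) by

$$
h^{(t+1)}(x)=\mathrm{MLP}^{(t)}\Big(h^{(t)}(x),\ \Big(\sum_{\tilde x\in\mathcal N_e(x)}\mathrm{MLP}^{(t)}_e\big(h^{(t)}(\tilde x)\big)\Big)_e\Big).
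$$

The graph embedding is the sum of the final features. Such a network is never stronger than color refinement. On a finite family of inputs, suitable depth, widths and weights make it equally strong [2, 3]. Theorem 1 therefore gives the following.

**Corollary 1.1.** *No $k$-OrientGNN distinguishes two $k$-WL-equivalent graphs. For every $n$ and every finite set of node colors, some $k$-OrientGNN distinguishes all pairs of such graphs with at most $n$ nodes that $k$-WL distinguishes.*

### 4.2 Computing $k$-WL with One Record per Set

If we do not insist on message passing, we can store a coset of orderings at each set instead of the markings.

**Theorem 2.** *For $2\le k\le n$, whether $k$-WL distinguishes two $n$-node graphs can be decided deterministically in time*

$$
N\cdot n^{O(1)}\cdot\min\{2^{O(k)},\ n^{\operatorname{polylog}k}\}.
$$

*This is $N^{1+o(1)}$ as $k\to\infty$, uniformly in $n$, and it is at most $2^{n+\operatorname{polylog}n}$ for every $k$.*

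## 5 Conclusion

The power of $k$-WL does not require a feature for every ordering. A constant number of oriented subsets and two probes give plain message passing exactly that power. The constant is far too large for practice, and we report no experiments. It remains open how small $r$ can be, whether orientations are necessary on graphs, and whether the second probe, which costs a factor $n$, can be removed.

## A Appendix

### A.1 Basic Rules of $k$-OrientWL

Fix two graphs. Write $x\approx x'$ if the supernodes $x,x'$ have the same color in every round. Each may come from either graph. We write $V,V'$ for the node sets of their respective graphs, and we let $\mathcal W$ include partial maps within one graph as well.

We omit trailing empty entries and absent probes, and we write $v$ for the entry $\{v\}$. A plain set used as an entry is oriented arbitrarily.

**Lemma 1.** *Let $x\approx x'$ have sets $S,S'$ and markings $\sigma,\sigma'$.*

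- **(R1)** *Some bijection $S\to S'$ maps $\sigma$ to $\sigma'$.*
- **(R2)** *The relation $\approx$ is preserved if, on both sides, we erase an entry, drop a probe, swap the probes, or permute the entries in the same way.*
- **(R3)** *If an entry is empty, there is a bijection $A\mapsto A'$ between the oriented subsets of $S$ and of $S'$ such that inserting $A$ and $A'$ there preserves $\approx$. If $|S|<k$ and a probe is absent, the same holds for that probe, with a bijection $V\setminus S\to V'\setminus S'$.*

*Moreover, for markings $\sigma,\sigma'$ of $T,T'$ with fewer than $r$ entries:*

- **(R4)** *$(T,\sigma;y)\approx(T',\sigma';y')$ if and only if $(T+y,\sigma,y)\approx(T'+y',\sigma',y')$.*

*Proof.* (R1) follows from the initial colors. The definition of the test is symmetric in the entries, so permuting them preserves $\approx$. Everything else follows because equivalent supernodes have equally many neighbors of each type in each class. For (R4), note that a supernode has at most one incoming and one outgoing edge of type $\mathrm{absorb}_i$. ∎

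We will also use the following *splitting rule*. Suppose that $x\approx x'$ and that an entry $A$ of $x$ is the disjoint union of entries $A_1,A_2$. Then any bijection $p$ that maps the oriented sets $A_1,A_2$ to their counterparts also maps the oriented set $A$ to its counterpart. Indeed, if $q$ is the bijection from (R1), then $q^{-1}p$ is even on $A_1$ and on $A_2$, hence on $A$.

### A.2 Trees and Permutation Groups

A *forest* on a finite set $\Omega$ is a family of nonempty subsets, called *cells*, that contains all singletons and in which any two cells are nested or disjoint. The maximal cells are its *roots*. The *children* of a cell are the maximal cells properly contained in it, so a non-singleton cell has at least two. A *tree* $\mathfrak T$ is a forest with root $\Omega$. Cells may be colored. We write $\mathfrak T_P$ for the subtree with root $P$, and $F=\operatorname{Aut}(\mathfrak T)\le\operatorname{Sym}(\Omega)$ for the group preserving cells and colors.

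Children of the same cell are *twins* if their colored subtrees are isomorphic. Let $\mathcal C$ be the set of twin classes of size at least two. An *orientation of $\mathfrak T$* chooses an orientation $o_C$ of each $C\in\mathcal C$. Let $O$ be the set of orientations of $\mathfrak T$.

The group $F$ is transitive on $O$. Indeed, by induction on height, two twins can be exchanged by a map that respects the orientations inside them, and this exchange reverses exactly one class. Hence

$$
[F:F_o]=2^{|\mathcal C|}\qquad\text{for every }o\in O. \tag{3}
$$

We first show how to store labels of cells in a coloring of the points. A *lower part* of $\mathfrak T$ is a subforest that contains, with each cell, all cells below it.

**Lemma 2.** *Let $\varphi$ label the cells of a tree with $q$ values. There are an injection $\operatorname{st}$ from the non-singleton cells to $\Omega$ and a coloring $\psi$ of $\Omega$ with at most $3q(3q+1)$ colors, with the following property. If $g\in\operatorname{Sym}(\Omega)$ preserves $\psi$ and permutes the cells of a lower part, then on that part $g$ preserves $\varphi$ and commutes with $\operatorname{st}$.*

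*Proof.* Choose a first and a second child of each non-singleton cell. The *head* of a singleton is its point. The head of any other cell $P$ is the head of its first child, and $\operatorname{st}(P)$ is the head of its second child. If $\operatorname{st}(P)=v$, then $P$ is the parent of the largest cell with head $v$. So $\operatorname{st}$ is injective.

The *tag* of a cell consists of its label and of whether it is a first child, a second child, or neither. Let $\psi(v)$ record the tag of $\{v\}$ and, if it exists, the tag of $\operatorname{st}^{-1}(v)$.

We show by induction on $|P|$ that $g$ respects the tag, the head and $\operatorname{st}$ of each cell $P$ in the lower part. For singletons this is immediate. Otherwise $g$ maps the children of $P$ to those of $gP$, respecting their tags and heads. So it respects the head of $P$ and $\operatorname{st}(P)$. The tag of $P$ can then be read from $\psi(\operatorname{st}(P))$. ∎

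A transitive group is *semiprimitive* if each of its normal subgroups is transitive or semiregular. We use the following result, which depends on the classification of finite simple groups.

**Fact** ([17, Corollary 4]). *If $J\le\operatorname{Sym}(\Delta)$ is semiprimitive and does not contain $\operatorname{Alt}(\Delta)$, then some coloring of $\Delta$ with at most four colors has trivial stabilizer in $J$.*

**Lemma 3.** *For every $H\le\operatorname{Sym}(\Omega)$, with $\Omega\ne\emptyset$, there are a colored tree with automorphism group $F$, an orientation $o$ of it, and a coloring $\psi$ of $\Omega$ with at most $2^9$ colors, such that*

$$
F_o\le H\qquad\text{and}\qquad H_\psi\le F.
$$

*Moreover, $F$ preserves every orbit of $H$.*

*Proof.* We build the tree from the bottom up. We maintain a forest and a subgroup $L\le H$ that preserves it, starting with the singletons and $L=H$. When a cell stops being a root, we color it by its orbit under the current $L$. The invariant is:

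> (†) For each root $P$, the tree $\mathfrak T_P$ has an orientation whose stabilizer $D_P\le\operatorname{Aut}(\mathfrak T_P)$, acting trivially outside $P$, is contained in $L$.

A new cell whose children have distinct colors inherits (†) from them, by taking the product of their groups. Let $\bar L$ be the group that $L$ induces on the roots. A *block* will mean a block of $\bar L$ on one of its orbits, possibly the whole orbit. While $\bar L\ne1$, we perform one of two merges.

**Colored merges.** Suppose that an orbit $\Gamma$ has a system of blocks of size at least two, and a labeling $\varphi:\Gamma\to\{1,\dots,6\}$, such that the members of each block lie in distinct orbits of $L_\varphi$. Replace $L$ by $L_\varphi$, and make the union of each block a new root. The groups $D_P$ fix all old roots, so they remain in $L$. Thus (†) is preserved.

Such a merge exists in each of two situations.

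(a) *The group induced on some block of size at least two has a 6-coloring with trivial stabilizer.* Use such a coloring on every translate of the block.

(b) *Some block $\Delta$ is a grid.* This means that $\Delta$ has two partitions, into at least two rows and at least two columns, each invariant under $\bar L_\Delta$, such that every row meets every column exactly once. Assume that there are no more rows than columns. In every translate of $\Delta$, label exactly $i$ members of the $i$-th row by 1, and all other members by 2. An element of $L_\varphi$ that stabilizes a translate fixes each of its rows. So the columns of the translates form the required block system.

**Structure when there is no colored merge.** Suppose now that no colored merge exists.

*Claim.* Let $\Delta$ be a block of size at least two, and let $J$ be the group that $\bar L_\Delta$ induces on it. If $K\trianglelefteq J$ is transitive and is a direct product of isomorphic simple groups, then $|\Delta|\ge7$ and $K=\operatorname{Alt}(\Delta)$.

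We use induction on $|\Delta|$. Let $K_1\le K$ be a minimal normal subgroup of $J$. Suppose that $K_1$ is transitive. Every normal subgroup of $J$ contains or centralizes $K_1$, so $J$ is semiprimitive. Since (a) fails, the Fact gives $|\Delta|\ge7$ and $J\ge\operatorname{Alt}(\Delta)$. The claim follows.

Suppose instead that $K_1$ is intransitive. Its orbits are smaller blocks of size at least two. By induction, it induces on each of them an alternating group of degree at least seven. Hence $K$ is nonabelian, and $K=K_1\times K_2$ with $K_2=C_K(K_1)\trianglelefteq J$. An element of $K_2$ that stabilizes a $K_1$-orbit centralizes the alternating group there, so it fixes that orbit pointwise. As $K_1K_2$ is transitive, each $K_2$-orbit meets each $K_1$-orbit exactly once. Thus $\Delta$ is a grid, which is impossible because (b) fails. This proves the claim.

Let $M=M_1\times\dots\times M_\ell$ be a minimal normal subgroup of $\bar L$, with simple factors $M_i$. Apply the claim to the nontrivial orbits of $M$. It shows that $M_i\cong\operatorname{Alt}(m)$ for some $m\ge7$, and that each such orbit has size $m$ and is moved by exactly one factor. The sets $\Gamma_i$ of roots moved by $M_i$ are therefore disjoint, and $\bar L$ permutes them.

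Call the $M_i$-orbits in $\Gamma_i$ *columns*. For $m\ge7$, all transitive actions of $\operatorname{Alt}(m)$ on $m$ points are equivalent. Grouping the members of $\Gamma_i$ by their stabilizer in $M_i$ thus gives $m$ *rows*, each meeting every column once. The group $\bar L$ maps rows to rows and columns to columns. If an $\bar L$-orbit $\Gamma$ contained two columns of $\Gamma_i$, then the block $\Gamma\cap\Gamma_i$ would be a grid. So the members of a row lie in distinct $\bar L$-orbits.

**Alternating merges.** Keep $L$ unchanged. Make the union of each row a cell, if it is not one already. These cells inherit (†). Then make the union of each $\Gamma_i$ a new root. We verify (†) for one such root, whose children are the row cells $Q_1,\dots,Q_m$.

Let $Q$ be one of these row cells or an old root outside $\Gamma_i$. Let $E_Q$ consist of the elements of $L$ that act trivially outside $Q$. Then $D_Q\le E_Q\le\operatorname{Aut}(\mathfrak T_Q)$. We claim that

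$$
g\in L\text{ has 3-power order and }gQ=Q\quad\Longrightarrow\quad g|_Q\in E_Q. \tag{4}
$$

Indeed, $g|_Q$ normalizes $E_Q$. The index of $E_Q$ in $\langle g|_Q\rangle E_Q$ is thus a power of 3. By (3) it also divides a power of 2, so it equals 1.

Take a 3-cycle of $M_i$ on any three rows, and lift it to an element $g\in L$ of 3-power order. By (4), we may cancel its action on all other rows and on all old roots outside $\Gamma_i$. If $Q$ is one of the three rows, then $e=g^3|_Q$ lies in $E_Q$, again by (4). The element $ge^{-1}\in L$ has order three, cycles the three rows, and fixes every other point. Call such an element a *pure 3-cycle*.

Let $g_3$ be a pure 3-cycle on $(Q_1,Q_2,Q_3)$. For $j\ge4$, obtain $g_j$ by conjugating $g_3$ by a pure 3-cycle that avoids $Q_1,Q_2$ and maps $Q_3$ to $Q_j$. Then $g_j$ is a pure 3-cycle on $(Q_1,Q_2,Q_j)$, and all $g_j$ agree on $Q_1$.

Identify $Q_1$ with $Q_2$ by this common map, and $Q_2$ with $Q_j$ by $g_j$. Under these identifications, the $g_j$ generate the group $\operatorname{Alt}(m)$ permuting $m$ copies of $Q_1$. Copy the orientation of $\mathfrak T_{Q_1}$ to all rows, and orient the twin class $\{Q_1,\dots,Q_m\}$ arbitrarily. The stabilizer of this orientation is $D_{Q_1}\wr\operatorname{Alt}(m)$. It is generated by $D_{Q_1}$ and the $g_j$, so it lies in $L$. This proves (†).

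**End of the construction.** Each merge reduces the number of roots, so eventually $\bar L=1$. Add $\Omega$ as a cell if necessary, in which case its children have distinct colors. Now (†) gives $F_o\le L\le H$, and $L\le F$. The colors of the singletons ensure that $F$ preserves the orbits of $H$.

Each cell was labeled in at most one colored merge. Label all other cells by 1, and apply Lemma 2 with $q=6$. This gives $\psi$ with at most $342$ colors. We have $H_\psi\le L$ at every stage, by induction. If this holds before a colored merge, then $H_\psi$ permutes the current forest, which is a lower part of the final tree. By Lemma 2 it preserves the labels used in that merge. Hence $H_\psi\le F$ at the end. ∎

For $U\subseteq\mathcal C$, define $\chi_U:O\to\{\pm1\}$ by

$$
\chi_U(\tilde o)=(-1)^{|\{C\in U\,:\,\tilde o_C\ne o_C\}|}.
$$

These functions form an orthogonal basis of $\mathbb R^O$, and $g\chi_U=\pm\chi_{gU}$ for $g\in F$.

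**Lemma 4.** *For every $U\subseteq\mathcal C$ there is a list $\sigma$ of 11 oriented subsets of $\Omega$ such that $F_\sigma$ fixes $\chi_U$.*

*Proof.* Let $R$ be the set of cells that belong to classes in $U$. Let $R'\subseteq R$ contain one cell from each class in $U$ of odd size. Apply Lemma 2 to the three-valued labeling that records membership in $R$ and $R'$. Its at most 90 colors can be encoded by seven subsets. Add two oriented sets for $R$: the points of its singleton cells, and the $\operatorname{st}$-images of its other cells. Add two more for $R'$.

Every $g\in F_\sigma$ permutes both $R$ and $R'$ evenly. In particular, $gU=U$. List $R$ class by class, ordering each class according to $o$. This shows that the sign of $g$ on $R$ is $\chi_U(go)$ times its sign on the classes of odd size. The latter is its sign on $R'$. Hence $\chi_U(go)=1=(g\chi_U)(go)$, and so $g\chi_U=\chi_U$. ∎

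### A.3 Visible Systems of Bijections

A *context* is a supernode that uses only its first few entries. We write $(x,\sigma)$ for the result of appending the entries $\sigma$ to a context $x$.

A *system* $\mathcal G$ is given on a family of contexts with the same number of entries. To contexts $x,x'$ with sets $S,S'$ it assigns a set $\mathcal G(x,x')$ of bijections $S\to S'$. These sets must be closed under inverses and composition, and $\mathcal G(x,x)$ must contain the identity.

We also allow *two-sheet* systems. Their elements are pairs of bijections, viewed as sheet-preserving bijections $S\times\{1,2\}\to S'\times\{1,2\}$. Systems have one sheet unless stated otherwise. A *test of size $b$* is a list of $b$ oriented subsets of each sheet. To append a test to a context, we append the projections of its entries to $S$.

Call $\mathcal G$ *$b$-visible* if, for all its contexts and all tests of size $b$,

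$$
(x,\sigma)\approx(x',\sigma')\quad\Longrightarrow\quad p\sigma=\sigma'\text{ for some }p\in\mathcal G(x,x').
$$

Smaller tests are covered by padding with empty sets. *Visible* means 20-visible. By (R1), the system of all bijections that match the entries of the contexts is visible. By (R2), a system stays visible if its contexts are given extra entries or probes that it ignores.

**Lemma 5.** *Every visible system with one or two sheets, whose contexts have at most five entries, is 21-visible.*

*Proof.* Let $(x,\eta)\approx(x',\eta')$, with tests of size 21. Let $\Omega$ be the union of the sheets of $x$, which we may assume nonempty. Apply Lemma 3 to $H=\mathcal G(x,x)$. The resulting group $F$ preserves the sheets. Encode $\psi$ by a test $\omega$ of size 9. Then $H_\omega\le F$ and $F_o\le H$.

By (R3), there is $\omega'$ with $(x,\omega,\eta)\approx(x',\omega',\eta')$. By visibility, some $p\in\mathcal G(x,x')$ maps $\omega$ to $\omega'$. For tests $\zeta,\zeta'$ on $\Omega$, write

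$$
\zeta\sim\zeta'\quad\text{if}\quad(x,\omega,\zeta)\approx(x',\omega',p\zeta').
$$

Rules (R1)–(R3) for entries, and the splitting rule, carry over to $\sim$. Since $9+11=20$, visibility gives

$$
\zeta\sim\zeta'\text{ of size at most }11\quad\Longrightarrow\quad\zeta'\in H_\omega\zeta\subseteq F\zeta. \tag{5}
$$

Put $\eta^*=p^{-1}\eta'$, so that $\eta\sim\eta^*$. It suffices to show that $\eta^*\in H\eta$.

**Step 1: if $\zeta\sim\zeta'$ have size at most 32, then $\zeta'\in F\zeta$.** We use induction on the number of points in the *support* of $\zeta$, the union of its entries. Empty support is trivial. If the support is one point $v$, then by (R1), $\zeta'$ arises by replacing $v$ by some point $v'$. By (5), $v'\in Fv$.

Otherwise let $Q$ be the smallest cell containing the support, and let $P$ be a child of $Q$ that meets it. Form $\zeta_1=\zeta\cap P$ and $\zeta_2=\zeta\setminus P$ entrywise, with arbitrary orientations. Both have smaller, nonempty support. By (R3), we can extend to

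$$
(\zeta,\zeta_1,\zeta_2,P,Q)\sim(\zeta',\zeta_1',\zeta_2',P',Q'),
$$

where $P$ and $Q$ are split along the sheets. This uses at most $5+2(9+96+2)=219$ entries.

By (5), $(P',Q')$ is an $F$-image of $(P,Q)$. By (R1), the support of $\zeta_1'$ lies in $P'$, and that of $\zeta_2'$ lies in $Q'\setminus P'$. By induction there are $g_1,g_2\in F$ with $g_i\zeta_i=\zeta_i'$. Intersecting cells of the same depth coincide, so $g_1P=P'$ and $g_2Q=Q'$.

The children $P$ and $\tilde P=g_2^{-1}P'$ of $Q$ both avoid the support of $\zeta_2$, and $g_2^{-1}g_1$ maps $P$ isomorphically onto $\tilde P$. Let $s\in F$ agree with $g_2^{-1}g_1$ on $P$, with its inverse on $\tilde P$ if $\tilde P\ne P$, and with the identity elsewhere. Then $g_2s$ maps $\zeta_1$ to $\zeta_1'$ and $\zeta_2$ to $\zeta_2'$. By the splitting rule, it maps $\zeta$ to $\zeta'$.

**Step 2: from $F$ to $H$.** Let $\mu\in\mathbb R^O$ be the indicator function of the orbit $H_\omega o$. For a test $\zeta$ of size 21, let $f_\zeta$ be the indicator function of $\{go: g\in F,\ g\eta=\zeta\}$. Then $f_{g\zeta}=gf_\zeta$ for $g\in F$. We claim that

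$$
\langle\mu,f_\eta\rangle=\langle\mu,f_{\eta^*}\rangle. \tag{6}
$$

The set $\mathcal X=\{\pm\chi_U:U\subseteq\mathcal C\}$ is $F$-invariant, and orthogonality gives

$$
\langle\mu,f\rangle=\frac1{2|O|}\sum_{\chi\in\mathcal X}\langle\mu,\chi\rangle\langle\chi,f\rangle.
$$

We compare the two sums one $F$-orbit at a time. Fix $\chi\in\mathcal X$. Splitting the sets of Lemma 4 along the sheets gives a test $\sigma$ of size 11 whose stabilizer in $F$ fixes $\chi$. For $\rho=g\sigma$ with $g\in F$, put $\chi[\rho]=g\chi$. This is a well-defined equivariant map from $F\sigma$ onto $F\chi$, and its fibers have equal size.

By (R3), there is a bijection $\rho\mapsto\rho^*$ on the tests of size 11 such that $(\eta,\rho)\sim(\eta^*,\rho^*)$. By (5), $\rho^*\in H_\omega\rho$. So this bijection permutes $F\sigma$, and for $\rho\in F\sigma$,

$$
\langle\mu,\chi[\rho^*]\rangle=\langle\mu,\chi[\rho]\rangle.
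$$

By Step 1, $(\eta^*,\rho^*)$ is an $F$-image of $(\eta,\rho)$, so

$$
\langle\chi[\rho^*],f_{\eta^*}\rangle=\langle\chi[\rho],f_\eta\rangle.
$$

Multiplying these equations and summing over $\rho\in F\sigma$ shows that the orbit $F\chi$ contributes equally to both sides of (6). This proves (6).

The left side of (6) is positive, because both functions equal 1 at $o$. Hence there are $g\in F$ and $h\in H_\omega$ with $g\eta=\eta^*$ and $go=ho$. Then $h^{-1}g\in F_o\le H$, so $g\in H$. ∎

The next three lemmas show that visibility survives the operations that make up a round of $k$-WL.

**Lemma 6.** *If $\mathcal G_1,\mathcal G_2$ are visible systems on the same contexts, with at most four entries, then $\mathcal G_1\cap\mathcal G_2$ is visible.*

*Proof.* Define a two-sheet system $\mathcal J_j$ on the contexts $(x,X)$ with $X\subseteq S$ and $|X|=j$. It consists of the pairs $(p_1,p_2)$ with $p_i\in\mathcal G_i(x,x')$ that agree on $X$ and map $X$ onto $X'$. The system $\mathcal J_0$ is visible, by treating the sheets separately.

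Assume that $\mathcal J_j$ is visible, and let $(x,X,\sigma_1,\sigma_2)\approx(x',X',\sigma_1',\sigma_2')$ with $|X|=j+1$. Choose $v\in X$. By (R1)–(R3), there is $v'\in X'$ with

$$
\big(x,X-v,(\sigma_1,v),(\sigma_2,v)\big)\approx\big(x',X'-v',(\sigma_1',v'),(\sigma_2',v')\big).
$$

By Lemma 5, some pair in $\mathcal J_j$ matches these tests of size 21. Both of its maps send $v$ to $v'$, so they agree on $X$. Thus $\mathcal J_{j+1}$ is visible. Taking $X=S$ proves the lemma. ∎

**Lemma 7.** *Consider a family of contexts $x$ with at most two entries. Let $\mathcal H$ be a visible system on the contexts $(x,u)$, $u\in S$, whose maps send $u$ to its counterpart. Then the following system is visible:*

$$
\mathcal H^\forall(x,x')=\{p:\ p\in\mathcal H((x,u),(x',pu))\text{ for all }u\in S\}.
$$

*Proof.* On the contexts $(x,U)$ with $|U|=j$, let $\mathcal A_j$ consist of the bijections that map $U$ onto $U'$ and satisfy the displayed condition for all $u\in U$. By (R1), $\mathcal A_0$ is visible.

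Assume that $\mathcal A_j$ is visible. By Lemma 6, $\mathcal A_j\cap\mathcal H$ is visible on the contexts $(x,U,u)$. Given a set of size $j+1$, write it as $U+u$ and append $U$ and $u$ by (R3). Visibility of the intersection then gives visibility of $\mathcal A_{j+1}$. Finally take $U=S$. ∎

Now let $\mathcal Y$ be a system on the contexts $(T;y)$ with $|T|<k$. Write $y\xrightarrow{p}y'$ if $p\in\mathcal Y((T;y),(T';y'))$. For sets of nodes $Z,Z'$, write $Z\xrightarrow{p}Z'$ if some bijection $z\mapsto z'$ from $Z$ to $Z'$ satisfies $z\xrightarrow{p}z'$ for all $z$.

**Lemma 8.** *If $\mathcal Y$ is visible, then so is the system on the contexts $(T)$, $|T|<k$, that consists of all bijections $p$ with $V\setminus T\xrightarrow{p}V'\setminus T'$.*

*Proof.* For $X\subseteq T$, let $[y]_X$ be the set of all $z$ such that $z\xrightarrow{q}y$ for some permutation $q$ of $T$ fixing $T\setminus X$ pointwise. These sets partition $V\setminus T$. On the contexts $(T,X;y)$ with $|X|=j$, let $\mathcal B_j$ be the system of all $p$ with $[y]_X\xrightarrow{p}[y']_{X'}$. We show by induction on $j$ that it is visible.

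**Comparing two probes.** Apply Lemma 6 to the two copies of $\mathcal Y$ on the contexts $(T;y,z)$, one for each probe. It gives:

> (∗) If $(T,\sigma;y,z)\approx(T',\sigma';y',z')$, with at most 20 entries, then a single bijection $p$ satisfies $p\sigma=\sigma'$, $y\xrightarrow{p}y'$ and $z\xrightarrow{p}z'$. Consequently $z\xrightarrow{q}y$ holds if and only if $z'\xrightarrow{pqp^{-1}}y'$.

**Base case.** Let $(T,\sigma;y)\approx(T',\sigma';y')$. Choose $p$ with $p\sigma=\sigma'$ and $y\xrightarrow{p}y'$. By (∗), the bijection that (R3) gives for the second probe maps $[y]_\emptyset$ onto $[y']_\emptyset$. For any $z\in[y]_\emptyset$ and $z'\in[y']_\emptyset$, composition gives $z\xrightarrow{p}z'$. So $\mathcal B_0$ is visible.

**Inductive step.** Assume that $\mathcal B_j$ is visible. Consider the contexts $(T,X,v,u;y)$ with $|X|=j+1$, $v\in X$ and $u\in T$. Define

$$
Z(u)=\{z:\ z\xrightarrow{q}y\text{ for some }q\text{ fixing }T\setminus X\text{ pointwise, with }qv=u\}.
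$$

As $u$ varies, these sets cover $[y]_X$. If $z\in Z(u)$, then $Z(u)=[z]_{X-v}$, by composition and inversion of the maps $q$.

We claim that the system of all $p$ with $Z(u)\xrightarrow{p}Z'(u')$ is visible. Suppose that

$$
(T,X,v,u,\sigma;y)\approx(T',X',v',u',\sigma';y').
$$

By (∗), applied to the entries $X,v,u$, the bijection $z\mapsto z'$ from (R3) maps $Z(u)$ onto $Z'(u')$. If both sets are empty, (R1) supplies the required $p$. Otherwise choose $z\in Z(u)$. Rules (R1)–(R3) give

$$
(T,X-v,\sigma;z)\approx(T',X'-v',\sigma';z'),
$$

and the visibility of $\mathcal B_j$ supplies $p$. This proves the claim.

By Lemma 6, we may intersect this system with $\mathcal Y$ and with the system of bijections that match $X$, $v$ and $u$. We then apply Lemma 7 to the entry $u$.

Now let $(T,X,\sigma;y)\approx(T',X',\sigma';y')$. Append some $v\in X$, with counterpart $v'\in X'$. The previous paragraph yields one bijection $p$ that matches $\sigma$, $X$ and $v$ and satisfies

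$$
Z(u)\xrightarrow{p}Z'(pu)\qquad\text{for every }u\in T.
$$

Conjugation by $p$ shows that two nonempty sets $Z(u_1),Z(u_2)$ coincide exactly when $Z'(pu_1),Z'(pu_2)$ do. We may therefore combine the bijections for the distinct sets $Z(u)$. This gives $[y]_X\xrightarrow{p}[y']_{X'}$, so $\mathcal B_{j+1}$ is visible.

**All extensions at once.** Say that two contexts $(T;y)$ and $(T';y')$ have the same *type* if $\mathcal Y$ contains a map between them. Let $Y_\theta(T)$ be the set of $y$ such that $(T;y)$ has type $\theta$. If $y\in Y_\theta(T)$, then $Y_\theta(T)=[y]_T$.

For each $\theta$, the system of all $p$ with $Y_\theta(T)\xrightarrow{p}Y_\theta(T')$ is visible. Indeed, the bijection that (R3) gives for the first probe preserves types, because $\mathcal Y$ is visible. If both sets are empty, use (R1). Otherwise place the probe in $Y_\theta(T)$, append $X=T$, and use $\mathcal B_{|T|}$.

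There are finitely many types, so Lemma 6 lets us intersect all these systems. Every map in the intersection satisfies $V\setminus T\xrightarrow{p}V'\setminus T'$. ∎

### A.4 Proof of Theorem 1

We show that, for sets $S,S'$ of size at most $k$,

$$
(S)\approx(S')\quad\Longleftrightarrow\quad\mathcal W\text{ contains a bijection }S\to S'. \tag{7}
$$

**From left to right.** Let $\mathcal W_0$ consist of the isomorphisms between induced subgraphs with at most two nodes, and of all bijections between sets of size $3,\dots,k$. Let $\mathcal W_{t+1}$ consist of the maps in $\mathcal W_t$ that satisfy (down) and (up) with $\mathcal W_t$ in place of $\mathcal W$. Each $\mathcal W_t$ is a system and contains $\mathcal W$. The sequence decreases, so it stabilizes. Its limit is closed under restriction, and therefore consists of partial isomorphisms. Hence the limit is $\mathcal W$.

The initial colors make $\mathcal W_0$ visible. Assume that $\mathcal W_t$ is visible.

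For (down), let $\mathcal H$ be the system on the contexts $(S,v)$ that consists of all $p$ with $pv=v'$ and $p|_{S-v}\in\mathcal W_t$. Suppose that $(S,v,\sigma)\approx(S',v',\sigma')$. Append the entrywise difference $\sigma-v$, whose counterpart is $\sigma'-v'$ with some orientations. Erase $\sigma$, apply (R4), and drop the probe. This gives

$$
(S-v,\sigma-v)\approx(S'-v',\sigma'-v').
$$

Choose a map in $\mathcal W_t$ matching these tests, and extend it by $v\mapsto v'$. By the splitting rule, the extension maps $\sigma$ to $\sigma'$. Thus $\mathcal H$ is visible. By Lemma 7, so is the system of maps satisfying (down).

For (up), define $\mathcal Y$ by letting $y\xrightarrow{p}y'$ mean $p\cup\{y\mapsto y'\}\in\mathcal W_t$. By Lemma 5, $\mathcal W_t$ is 21-visible, so (R4) shows that $\mathcal Y$ is visible. By Lemma 8, the system of maps satisfying (up) is visible on sets of size below $k$. On $k$-sets the condition is vacuous.

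By Lemma 6, $\mathcal W_{t+1}$ is visible. Hence $\mathcal W$ is visible, which proves this direction.

**From right to left.** Call $(S,\sigma;y,z)$ and $(S',\sigma';y',z')$ *matched* if they have the same probes present and some $p:S\to S'$ in $\mathcal W$ satisfies the following:

- $p\sigma=\sigma'$;
- $p\cup\{y\mapsto y'\}\in\mathcal W$ if $y$ is present;
- $p\cup\{z\mapsto z'\}\in\mathcal W$ if $z$ is present.

Matched supernodes have the same initial color. For each edge type and direction, their neighbors can be paired off into matched pairs:

- For swap edges, and for outgoing erase and drop edges, keep $p$.
- For incoming erase edges, pair $A$ with $pA$.
- For incoming drop edges, use the bijection from (up).
- For outgoing absorb edges, use $p\cup\{y\mapsto y'\}$.
- For incoming absorb edges, use the restriction from (down).

By induction on the rounds, matched supernodes are equivalent under $\approx$. This proves (7). With Sec. 3.1, it gives part 2 of the theorem.

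**Whole graphs.** It remains to show that the color multisets of the two graphs agree exactly when their empty supernodes are equivalent. The empty supernode is the only one with its initial color, which gives one direction.

Conversely, suppose that the empty supernodes are equivalent. Their class has one member in each super-graph. If two classes are joined by an edge, then double counting the edges between them shows that their sizes are related by the same factor in both super-graphs. Each super-graph is connected when directions are ignored, so all class sizes agree. Part 1 now follows from (7) with $S=S'=\emptyset$. ∎

### A.5 Proof of Theorem 2

A *labeling coset* of $S$ is a set $\lambda H$, where $\lambda:S\to\{1,\dots,|S|\}$ is a bijection and $H\le\operatorname{Sym}(S)$ is given by generators. An *object* over $S$ is built from elements of $S$ and labeling cosets by forming sets and tuples. Integers, and hence multisets, can be encoded in this way.

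We use the following results. Given an object of size $s$, one can compute a canonical form, together with the coset of all labelings that map the object to it. This takes time $2^{O(|S|)}s^{O(1)}$ by [15], and time $(s+|S|)^{\operatorname{polylog}|S|}$ by [16]. Canonical forms can be compared in polynomial time with respect to a linear order [15, Lemma 1].

**Records.** We compute the systems $\mathcal W_t$ of Appendix A.4. Each set $S$ of size at most $k$, in either graph, has a record consisting of a class name $c(S)$ and a labeling coset $\Lambda(S)$. The invariant is that $\mathcal W_t(S,S')$ equals $\Lambda(S')^{-1}\Lambda(S)$ if $c(S)=c(S')$, and is empty otherwise. The records for $\mathcal W_0$ are immediate.

For one round, form an object $\mathcal O(S)$ with three components:

1. The record of $S$.
2. The set of triples $(v,c(S-v),\Lambda_v)$ for $v\in S$. Here $\Lambda_v$ extends $\Lambda(S-v)$ by $v\mapsto|S|$.
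3. If $|S|<k$, the multiset of triples $(c(S+y),j_y,\Lambda^y)$ for $y\notin S$. Here $j_y$ is the least label that $y$ receives in $\Lambda(S+y)$. The coset $\Lambda^y$ consists of the labelings with $y\mapsto j_y$, restricted to $S$ and renumbered in increasing order.

Standard permutation group algorithms construct this object in time $n^{O(1)}$. The three components express membership in $\mathcal W_t$, condition (down) and condition (up), respectively. So the isomorphisms from $\mathcal O(S)$ to $\mathcal O(S')$ are exactly the maps in $\mathcal W_{t+1}(S,S')$.

**Avoiding repeated work.** We use Hopcroft's smaller-half principle [19]. Split each class into parts according to the canonical forms of the objects. One largest part keeps its records, provided that its groups $\mathcal W_{t+1}(S,S)$ are no smaller than before. This preserves the invariant: within that part, $\mathcal W_{t+1}(S,S')$ is a subset of $\mathcal W_t(S,S')$ of the same size. Every other part gets a new class name and the canonical cosets.

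Whenever the record of $S$ changes, the size of its class or the order of its group at least halves. Neither quantity ever increases. So each record changes at most $\log_2(2N)+\log_2k!$ times.

A record occurs in at most $n+1$ objects, and we canonize an object again only when one of its records has changed. We keep the members of each class grouped by canonical form in a balanced search tree, together with the sizes of these parts. Members whose objects have not changed stay in one part. A class with no changed object needs no work. All bookkeeping can thus be charged to canonizations and record changes. We stop when no record changes, at which point the records describe $\mathcal W$.

In total we canonize $N\cdot n^{O(1)}$ objects, each of size $n^{O(1)}$ and over at most $k$ points. This gives the stated time bound. The graphs are $k$-WL-equivalent exactly when their empty sets end in the same class. The last sentence of the theorem follows from (2) and $N\le2^n$. ∎
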